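# Bucket Sampling and the Hardness of Optimal Network Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax risk of a network experiment is the smallest worst-case mean squared error that any design and estimator can achieve on a given interference network. Kandiros, Harshaw and Sävje recently bounded this risk within a factor $O(\sqrt n)$ on networks with $n$ units, and conjectured that sharper analyses are computationally hard. We prove that their exponent is optimal. For both the direct effect and the global average treatment effect, approximating the minimax risk within $n^{1/2-\epsilon}$ is NP-hard. For the direct effect on networks of large constant maximum degree $d$, we prove hardness within $d^{1/2-\epsilon}$, and this exponent is also optimal. Unless NP = RP, efficiently samplable designs lose the same factors, whatever estimator is used. The reductions are deterministic and are built on random lines in a finite plane, which resemble bucket sampling, a device from minibatch optimization.

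## 1 Introduction

In many randomized experiments, the outcome of a unit depends on the treatments given to its neighbors in a network. Vaccination trials and experiments on social platforms are familiar examples. The experimenter wants to observe each unit under particular configurations of its neighborhood, called exposures [2]. Nearby units may require incompatible treatments, so only certain sets of outcomes can be observed together.

### 1.1 Designs for interference

Three families of designs address this difficulty.

*Cluster randomization* [16] gives a common treatment to well-connected groups, so that many units have a uniformly treated neighborhood. It targets the effect of treating everyone.

*Designs based on independent sets and colorings* [7] control how treated units are placed relative to each other. They target the effect of a unit's own treatment.

The *conflict graph design* [9] records the incompatible pairs of exposures in a graph and samples an independent set of that graph. It applies to both effects. Its error is governed by the largest eigenvalue of the conflict graph.

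### 1.2 The search for an optimal design

Kandiros, Harshaw and Sävje [8] introduced the minimax risk over all designs and estimators as a benchmark. Their upper and lower bounds on it can differ by the square root of a degree parameter, and each bound is attained by some networks. They conjecture [8, Section 6] that deriving sharper analyses is computationally hard.

Karwa and Airoldi [10] study the minimax risk through a sampling hypergraph, and sharp results are available when there is no interference [15]. Constant-factor hardness is known for the different problem of covariate balancing [17]. We know of no earlier inapproximability result for the minimax risk under interference.

## 2 Contributions

We settle the question of [8] in the following form: can a polynomial-time algorithm improve the square-root gap by a polynomial factor? It cannot, unless P = NP. A similar barrier applies to running a nearly optimal experiment.

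Hardness of the independent set problem does not give this directly. Large independent sets do not imply small risk, because the sampled set must also represent every possible outcome vector. A hard instance therefore has to turn one hidden solution into a large, evenly spread family of samples.

Our samplings resemble the *bucket sampling* of Csiba and Richtárik [3], which selects one element from each part of a partition. Their formula for its probability matrix gives a diagonal bound on the variance, an *expected separable overapproximation* (ESO) [13, 14]. The formula needs only pairwise independence between buckets. A bucket sampling can thus have the variance of an independent sample while being so rigid that two of its elements determine the rest. A random line in a finite plane is an example. We use the variance bound when a graph is 3-colorable. When it is not, we use the rigidity to show that every observable sample misses a bucket.

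Other ingredients also have precedents. Encoding constraints as conflicts between vertices is standard [5]. Placing random structures on the lines of a finite geometry is a technique from Ramsey theory [4, 11]. We derandomize by conditional expectations [1].

## 3 The Problem

We use the model of [8]. Let $G$ be a graph on $[n]$, and let $N[i]$ be the closed neighborhood of unit $i$. Under an assignment $z\in\{0,1\}^n$, the outcome of $i$ is an unknown function of the restriction of $z$ to $N[i]$. Two such restrictions are singled out, exposure $0$ and exposure $1$, with outcomes $y_{i,0}$ and $y_{i,1}$. The goal is to estimate
$$\tau=\frac1n\sum_{i=1}^n (y_{i,1}-y_{i,0}).$$
In exposure $0$, all of $N[i]$ is untreated. Exposure $1$ depends on the effect:

- For the *direct effect*, $i$ is treated and its neighbors are not.
- For the *global effect*, all of $N[i]$ is treated.

Let $O_e(z)$ be the set of units that receive exposure $e$ under $z$.

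A *design* is the distribution of a random assignment $Z$. An *estimator* is any measurable function of $Z$ and the observed outcomes. For $q\in[2,\infty]$, the *risk* of a design and estimator is their largest mean squared error over outcomes with
$$\Big(\frac1n\sum_i|y_{i,e}|^q\Big)^{1/q}\le 1,\qquad e=0,1.$$
The minimax risk $R_q(G)$ is the infimum of the risk. Clearly $R_\infty\le R_q\le R_2$. To approximate $R_q$ within a factor $\rho$ is to output a number in $[R_q,\rho R_q]$.

## 4 The Approximation Threshold

### 4.1 The known bounds

The *conflict graph* $H$ has the $2n$ vertices $(i,e)$. Two vertices are adjacent if no assignment produces both exposures. Let $d^*$ be the largest integer $k$ such that at least $\sqrt k$ vertices of $H$ have degree at least $k$.

**Theorem 1 ([8]).** *Up to absolute constants,*
$$\frac{\sqrt{d^*}}{n}\ \lesssim\ R_2(G)\ \lesssim\ \min_{S\subseteq V(H)}\frac{\lambda_{\max}(H\setminus S)+|S|}{n},$$
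*where $\lambda_{\max}$ denotes the largest adjacency eigenvalue.*

Fewer than $\sqrt{d^*+1}$ vertices have degree above $d^*$. Taking these as $S$ gives $R_2\lesssim d^*/n$. Hence $R_2$ can be approximated in polynomial time within $O(\sqrt{d^*})$. This factor is always $O(\sqrt n)$, and it is $O(\sqrt d)$ for the direct effect when $G$ has maximum degree $d$. We use Theorem 1 only for this comparison.

### 4.2 Matching hardness

**Theorem 2.** *Fix $\epsilon\in(0,1/4)$. For the direct effect, and also for the global effect, it is NP-hard to distinguish*
$$R_2(G)\le n^{-1/2+\epsilon}\qquad\text{from}\qquad R_\infty(G)\ge n^{-\epsilon}.$$

**Theorem 3.** *Fix $\epsilon\in(0,1/4)$ and a sufficiently large constant $d$. For the direct effect on networks of maximum degree at most $d$, it is NP-hard to distinguish*
$$R_2(G)\le \frac{d^{1/2+\epsilon}}{n}\qquad\text{from}\qquad R_\infty(G)\ge \frac{d^{1-\epsilon}}{n}.$$

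Both reductions are deterministic and many-one.

**Corollary 4.** *Fix $q\in[2,\infty]$ and $\epsilon\in(0,1/2)$. Let $\rho=n^{1/2-\epsilon}$ in the setting of Theorem 2, and $\rho=d^{1/2-\epsilon}$ in the setting of Theorem 3.*

1. *Unless P = NP, no polynomial-time algorithm approximates $R_q$ within $\rho$.*
2. *Unless NP = RP, no randomized polynomial-time algorithm samples, for every input $G$, from a design that has risk at most $\rho R_q(G)$ with some estimator. The estimator need not be efficiently computable.*

## 5 Bucket Sampling in a Plane

### 5.1 An upper bound from ESO

A *sampling* is a random subset $S$ of a finite set, with $p_i=\Pr(i\in S)>0$ for every $i$. We say that $S$ has *ESO parameter* $v$ if
$$\mathbf E\Big(\sum_{i\in S}\frac{h_i}{p_i}-\sum_i h_i\Big)^2\le v\|h\|^2\qquad\text{for all real vectors }h. \tag{1}$$
The left side is the variance of the weighted sum.

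A pair $(S_0,S_1)$ of samplings of $[n]$ is *feasible* if each of its realizations admits an assignment $z$ with $S_0\subseteq O_0(z)$ and $S_1\subseteq O_1(z)$.

**Lemma 5.** *If $(S_0,S_1)$ is feasible and both samplings have ESO parameter $v$, then $R_2(G)\le 4v/n$.*

*Proof.* Draw the pair and apply such an assignment. Estimate each total $\sum_i y_{i,e}$ by the weighted sum in (1). Each total has mean squared error at most $vn$, so the resulting estimate of $\tau$ has mean squared error at most $4v/n$.

This estimate is linear in the observed outcomes, with random weights. Replace the weights by their conditional expectations given $Z$. This gives an estimator in the sense of Section 3, and by Jensen's inequality the error does not increase. ∎

### 5.2 A lower bound from missed buckets

Given disjoint nonempty *buckets* $B_1,\dots,B_m\subseteq[n]$, define
$$\Delta(z)=\frac1{n^2}\sum_{(k,e)\,:\,B_k\cap O_e(z)=\emptyset}|B_k|^2 .$$

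**Lemma 6.** *For every $q$, every design and estimator have risk at least $\mathbf E\,\Delta(Z)$. In particular, $R_\infty(G)\ge\min_z\Delta(z)$.*

*Proof.* Draw an independent uniform sign for each pair $(k,e)$, and let $y_{i,e}$ equal that sign for all $i\in B_k$. Set all other potential outcomes to zero. Given $Z=z$, the data are determined by the signs of the pairs with $B_k\cap O_e(z)\neq\emptyset$. Conditionally on those signs, $\tau$ has variance $\Delta(z)$. The mean squared error averaged over the signs is therefore at least $\mathbf E\,\Delta(Z)$. ∎

### 5.3 Lines and pencils

Suppose that a set is partitioned into buckets of size $M$, and that $S$ picks a uniform element from each bucket, pairwise independently. As in [3], the matrix $\mathbf P_{ij}=\Pr(i\in S,\,j\in S)$ is
$$\mathbf P=M^{-2}(\mathbf J-\mathbf B)+M^{-1}\mathbf I .$$
Here $\mathbf J$ is the all-ones matrix, and $\mathbf B\succeq0$ is the 0-1 matrix indicating membership of the same bucket. Thus
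$$M^2\mathbf P-\mathbf J=M\mathbf I-\mathbf B\preceq M\mathbf I, \tag{2}$$
so $S$ has ESO parameter $M$.

Let $\mathbb F$ be a field with $M$ elements. The plane $\mathbb F^2$ has $M$ vertical lines and $M^2$ nonvertical lines $\ell_{a,b}=\{u:u_2=au_1+b\}$. It carries two samplings of the above kind:

- A uniform nonvertical line is a sampling of the points. Its buckets are the vertical lines.
- The *pencil* of lines through a uniform point is a sampling of the lines. Its buckets are the $M+1$ parallel classes.

Pairwise independence holds because two distinct points lie on exactly one line, and two nonparallel lines meet in exactly one point.

### 5.4 The labelled plane

We store colors in labels attached to point–line incidences. The color of a point then depends on the line through which it is sampled.

Fix an integer $t\ge16$. From now on, $c$ and $C$ denote positive constants depending only on $t$. Let $M$ be a power of $2^t$, and put
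$$s=4t^8,\qquad Q=8M^{4/t},\qquad K=4Q^2M .$$
Let $\Lambda$ be an $\mathbb F_2$-vector space with $Q$ elements, called labels. Fix six distinct *active* labels $g_{j,e}$, where $j\in\{1,2,3\}$ and $e\in\{0,1\}$. The *color* of $g_{j,e}$ is $j$.

Given labels $\lambda(\ell,u)\in\Lambda$ for all incidences $u\in\ell$, we say that $u$ *sees* $w$ if $u\ne w$ and $\lambda(\ell,u)$ is active for the line $\ell$ through $u$ and $w$.

**Theorem 7.** *For all sufficiently large such $M$, one can compute in deterministic time $M^{O(t)}$ a labelling $\lambda$ and a set $P\subseteq\mathbb F^2$, with $|P|\ge M^2/2$, that have the following properties.*

**(a)** *Let $f$ map $P$ to the active labels, and let $\ell$ be a uniform nonvertical line. Then $\{u\in\ell\cap P:\lambda(\ell,u)=f(u)\}$ is a sampling of $P$ with ESO parameter $4K$.*

**(b)** *Let $g\in\Lambda$, and let $o$ be uniform in $\mathbb F^2$. Then $\{\ell\ni o:\lambda(\ell,o)=g\}$ contains each line with probability $1/(QM)$ and has ESO parameter $K$.*

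**(c)** *Let $X,Y\subseteq\mathbb F^2$ have at least $s^2$ points each, and suppose that every point of $X$ sees every point of $Y$. Then some line $\ell$ satisfies $|X\setminus\ell|<s$ and $|Y\setminus\ell|<s$.*

The proof is in Section 8.

## 6 The Reductions

### 6.1 Reduction 1: a single plane

Here we prove Theorem 2. Choose $t>11/\epsilon$. Let $W_0$ be an instance of 3-colorability, padded with isolated vertices so that it is large. Let $W$ consist of $s^2$ disjoint copies of $W_0$, and identify its vertex set with $[m]$.

Take $M=2^{t\lceil\log_2m\rceil}$, so that $m\le M^{1/t}$ and $M$ is polynomial in $m$. Apply Theorem 7, and partition $P$ into buckets $B_1,\dots,B_m$ of size at least $M^2/(4m)$.

The *type* of a point $u\in B_k$ on a line $\ell\ni u$ is $(k,\lambda(\ell,u))$. Two types $(k,g)$ and $(k',g')$ are *compatible* if all of the following hold:

- Both $g$ and $g'$ are active.
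- If $k=k'$, their colors agree.
- If $kk'$ is an edge of $W$, their colors differ.

Otherwise the types *clash*.

**The networks.** For the direct effect, the units are the points of $P$. Two points are adjacent if their types on their common line clash.

For the global effect, the network is bipartite. Its units are the points of $P$ and a *hub* $(\ell,\sigma)$ for every line $\ell$ and every unordered pair $\sigma$ of clashing types, possibly equal. This hub is adjacent to the points of $\ell\cap P$ whose type on $\ell$ belongs to $\sigma$.

Both networks can be built in polynomial time, and both satisfy
$$M^2/2\le n\le 3m^2Q^2M^2. \tag{3}$$

**If $W_0$ is not 3-colorable.** Suppose that some assignment $z$ has $\Delta(z)=0$. For each $k$, pick $u_k\in B_k\cap O_1(z)$ and $w_k\in B_k\cap O_0(z)$.

For all $k$ and $k'$, the points $u_k$ and $w_{k'}$ are distinct, and their types on their common line are compatible. For the direct effect, a clash would give $w_{k'}$ a treated neighbor. For the global effect, it would give the two points a common hub, which would be both treated and untreated.

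In particular, every $u_k$ sees every $w_{k'}$. By Theorem 7(c), there is a line $\ell$ that contains both $u_k$ and $w_k$ with fewer than $2s$ exceptional indices $k$. One of the $s^2$ copies of $W_0$ has no exceptional index.

Give each vertex $k$ of that copy the color of $\lambda(\ell,u_k)$. Compatibility of $u_k$ and $w_k$ shows that $\lambda(\ell,w_k)$ has the same color. Compatibility of $u_k$ and $w_{k'}$ then shows that the ends of each edge $kk'$ get different colors. This is a proper 3-coloring, a contradiction.

So every assignment misses some bucket in some exposure. By (3), for every $z$,
$$\Delta(z)\ge(12m^3Q^2)^{-2}\ge cM^{-22/t}\ge c\,n^{-11/t}\ge n^{-\epsilon}. \tag{4}$$
Lemma 6 gives $R_\infty\ge n^{-\epsilon}$.

**If $W_0$ is 3-colorable: the direct effect.** Let $\varphi$ be a proper 3-coloring of $W$. Draw a uniform point $o\in\mathbb F^2$ and an independent uniform slope $a\in\mathbb F$. The line $\ell$ through $o$ with slope $a$ is a uniform nonvertical line. For $e=0,1$, put
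$$A_e=\bigcup_{k}\{u\in\ell\cap B_k:\lambda(\ell,u)=g_{\varphi(k),e}\}.$$
By Theorem 7(a), each $A_e$ has ESO parameter $4K$.

The two sets are disjoint, and any two types occurring in $A_0\cup A_1$ on $\ell$ are compatible. Their union is therefore an independent set. Treating exactly $A_1$ shows that $(A_0,A_1)$ is feasible, and Lemma 5 gives $R_2\le16K/n$.

**If $W_0$ is 3-colorable: the global effect.** Now the outcomes of the hubs must be estimated too. We sample them from the other lines through $o$.

For each clashing pair $\sigma$, fix a label $\kappa_\sigma$ that occurs in neither of its types. For each of the $M+1$ directions $b$, let $\ell_b$ be the line through $o$ in that direction, and draw an independent fair bit $\xi_b$. Put
$$S_e=A_e\cup\{(\ell_b,\sigma):\ b\ne a,\ \xi_b=e,\ \lambda(\ell_b,o)=\kappa_\sigma\}.$$
By the choice of $\kappa_\sigma$, no selected hub is adjacent to $o$.

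A unit of $S_0$ and a unit of $S_1$ have disjoint closed neighborhoods. There are three cases.

- *Two points.* A common hub would lie on $\ell$. The two types on $\ell$ are distinct and compatible, so there is no such hub.
- *Two hubs.* Their lines are distinct and meet only at $o$.
- *A point and a hub.* The line of the hub meets $\ell$ only at $o$, so the two are not adjacent.

Treating exactly the closed neighborhood of $S_1$ shows that $(S_0,S_1)$ is feasible.

To bound the variance, fix $e$ and $\sigma$. Let $h$ be a vector indexed by the hubs with this $\sigma$, or equivalently by the lines. Their weighted sum in (1) is $\sum_b\zeta_bU_b$, where
$$U_b=QM\,h_{\ell_b}\mathbf 1\{\lambda(\ell_b,o)=\kappa_\sigma\},\qquad \zeta_b=\frac{\mathbf 1\{b\ne a,\ \xi_b=e\}}{\Pr(b\ne a,\ \xi_b=e)} .$$
The vector $\zeta$ is independent of $o$. Its entries have mean $1$ and variance at most $3$. Two distinct entries have covariance $-(M-1)^{-2}$ if both directions are nonvertical, and $0$ otherwise. Hence $\operatorname{Cov}(\zeta)\preceq4\mathbf I$. Conditioning on $o$ and using Theorem 7(b),
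$$\operatorname{Var}\Big(\sum_b\zeta_bU_b\Big)\le\operatorname{Var}\Big(\sum_bU_b\Big)+4\,\mathbf E\sum_bU_b^2\le(K+4QM)\|h\|^2\le 2K\|h\|^2 .$$

The units fall into at most $m^2Q^2$ classes: the points, and one class of hubs for each $\sigma$. Within each class, $S_e$ has ESO parameter $4K$. By Cauchy–Schwarz, $S_e$ has ESO parameter $4m^2Q^2K$ overall.

For either effect, Lemma 5 and (3) now give
$$R_2\le\frac{16m^2Q^2K}{n}\le\frac{CM^{1+18/t}}{n}\le Cn^{-1/2+9/t}\le n^{-1/2+\epsilon}.$$
This proves Theorem 2. ∎

### 6.2 Reduction 2: linked planes of constant size

Here we prove Theorem 3. We use the following consequence of the PCP theorem, proved in [6] building on [12]. There is $\eta>0$ such that it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic. Let $W=(V,E)$ be an instance.

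We use many small planes, linked so that a color passes from one plane to the next while the sampled line gradually changes.

Choose $t>4/\epsilon$, and let $M$ be the largest power of $2^t$ with $6M^2\le d$. Then $M^2\ge cd$. Apply Theorem 7.

By the bipartite Ramsey theorem, there is an even $m=m(t)\ge 2s^2$ such that every 2-coloring of the edges of a complete bipartite graph with at least $m-2s$ vertices on each side contains a monochromatic complete bipartite subgraph with $2s^2$ vertices on each side. Partition $P$ into $m$ buckets of size at least $|P|/(2m)$.

Let $L=2\log_2M$, and let $(\alpha_i,\beta_i)$, $i=1,\dots,L$, be a basis of $\mathbb F^2$ over $\mathbb F_2$. The map
$$T_i(u_1,u_2)=(u_1,\ u_2+\alpha_iu_1+\beta_i)$$
is an involution that takes lines to lines. It takes $\ell_{a,b}$ to $\ell_{a+\alpha_i,\,b+\beta_i}$.

**The network.** Orient each edge of $W$ and replace it by a directed path of $L$ *links*. Call the vertices of the subdivided graph *sites*. Links $1,\dots,L-1$ of each path require equal colors at their ends. Link $L$ requires different colors.

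Each site has its own copy of $P$, with its $m$ buckets, and these copies form the units. The edges are as follows.

- Two points at the same site are adjacent unless their labels on their common line are active and have the same color.
- Let $u$ be at the tail and $u'$ at the head of a link numbered $i$. They are adjacent unless they have a *witness*. A witness is a line $\ell\ni u$ and a map $T\in\{\mathrm{id},T_i\}$ with $u'\in T\ell$, such that $\lambda(\ell,u)$ and $\lambda(T\ell,u')$ are active and their colors meet the requirement of the link.

There are no other edges, so the maximum degree is at most $6M^2\le d$. Also $n\le(L+1)|E||P|$.

**If $W$ is 3-colorable.** Give each original site its color in a proper coloring. Give each interior site the color of the first site on its path. Write $j_\gamma$ for the color of site $\gamma$.

Each original site draws an independent uniform nonvertical line, identified with its coefficient vector $(a,b)\in\mathbb F^2$. The site reached after $i$ links of a path takes its first $i$ basis coordinates from the line of the last site, and its other coordinates from the line of the first site. Each site $\gamma$ thus receives a uniform nonvertical line $\ell_\gamma$. Across link $i$, the line is either unchanged or moved by $T_i$.

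Let $S_e$ consist, at each site $\gamma$, of the points $u\in\ell_\gamma\cap P$ with $\lambda(\ell_\gamma,u)=g_{j_\gamma,e}$. The sets $S_0$ and $S_1$ are disjoint and their union is independent, so the pair is feasible.

At each site, $S_e$ has ESO parameter $4K$. The sample at a site depends on at most two of the original lines, and each original line affects at most $5L$ sites. So the weighted sum at a site is correlated with at most $10L$ such sums, including itself. Bounding each covariance by the average of the two variances shows that $S_e$ has ESO parameter $40LK$. By Lemma 5, for large $d$,
$$R_2\le\frac{160LK}{n}\le\frac{Cd^{1/2+4/t}\log d}{n}\le\frac{d^{1/2+\epsilon}}n .$$

**If every coloring fails on $\eta|E|$ edges.** Fix any $z$. The set $O_1(z)$ is independent. Call a site *complete* if $O_1(z)$ meets all its buckets.

At a complete site $\gamma$, pick one point of $O_1(z)$ from each bucket. These $m$ points all see each other. Split them into two halves and apply Theorem 7(c). This gives a line $\ell_\gamma$ containing a subset $V_\gamma$ of at least $m-2s$ of them. Since these points are nonadjacent, their labels on $\ell_\gamma$ have a common color $j_\gamma$.

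We claim that if both ends $\gamma,\gamma'$ of a link are complete, then $j_\gamma$ and $j_{\gamma'}$ meet its requirement. Each pair in $V_\gamma\times V_{\gamma'}$ has a witness, which uses one of two maps. By the choice of $m$, a single map $T$ serves all pairs between two subsets of size $2s^2$. Inside these subsets, choose $X\subseteq V_\gamma$ and $X'\subseteq V_{\gamma'}$, each of size $s^2$, so that $X$ and $Y=TX'$ are disjoint subsets of the plane.

For $u\in X$ and $u'\in X'$, the witness line contains the distinct points $u$ and $Tu'$. Hence every point of $X$ sees every point of $Y$. By Theorem 7(c), some line contains at least two points of each. Since $X\subseteq\ell_\gamma$ and $Y\subseteq T\ell_{\gamma'}$, it follows that $\ell_\gamma=T\ell_{\gamma'}$. The witness line is therefore $\ell_\gamma$, and its image under $T$ is $\ell_{\gamma'}$. This proves the claim.

Color each complete original site $\gamma$ by $j_\gamma$, and the other original sites arbitrarily. By the claim, an edge of $W$ is properly colored whenever all sites on its path are complete. So at least $\eta|E|$ paths contain an incomplete site. Each site lies on at most five paths, so at least $\eta|E|/5$ buckets are missed. Consequently, for every $z$ and large $d$,
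$$\Delta(z)\ge\frac{\eta|E|}{5n^2}\Big(\frac{|P|}{2m}\Big)^2\ge\frac{\eta|P|}{20m^2(L+1)\,n}\ge\frac{cd}{n\log d}\ge\frac{d^{1-\epsilon}}{n}. \tag{5}$$
Lemma 6 completes the proof of Theorem 3. ∎

### 6.3 From risks to designs

We now prove Corollary 4. Run the relevant reduction with $\epsilon/3$ in place of $\epsilon$. Let $\theta$ be the final lower bound in (4) or (5). On colorable instances, $\rho R_q\le\theta/2$ once $n$, respectively $d$, is large. On the other instances, $\Delta(z)\ge\theta$ for every $z$, and so $R_q\ge\theta$. This proves the first part.

For the second part, draw $Z$ from the supposed design and accept if $\Delta(Z)<\theta$. This test takes polynomial time and never accepts a negative instance. On a colorable instance, Lemma 6 gives $\mathbf E\,\Delta(Z)\le\rho R_q\le\theta/2$. By Markov's inequality, the test accepts with probability at least $1/2$. Hence NP = RP. ∎

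## 7 Conclusion

Under second-moment restrictions, and assuming P ≠ NP, the best polynomial-time approximation of the minimax risk has exponent exactly $1/2$. This holds in terms of $n$ for both effects, and in terms of the maximum degree for the direct effect. The hardness holds under every moment restriction $q\in[2,\infty]$.

Our results leave room for improvements by subpolynomial factors. They do not cover the global effect at constant degree, or special classes such as regular or geometric networks.

## 8 Proof of Theorem 7

Fix a surjective $\mathbb F_2$-linear map $\pi:\mathbb F\to\Lambda$. Given an *offset* $r_\ell\in\Lambda$ for each line, define
$$\lambda(\ell,u)=r_\ell+\begin{cases}\pi(au_1^2)&\text{if $\ell$ has slope $a\ne0$,}\\ \pi(u_1)&\text{if $\ell$ has slope $0$,}\\ \pi(u_2)&\text{if $\ell$ is vertical.}\end{cases}$$
Squaring is a bijection of $\mathbb F$, so every label occurs exactly $M/Q$ times on every line.

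### 8.1 Three lemmas

The first lemma shows that selecting by label costs little, whatever the offsets are. For $f:\mathbb F^2\to\Lambda$, define a matrix with rows indexed by lines and columns indexed by points:
$$\Xi_f[\ell,u]=\mathbf 1\{u\in\ell\}\,\big(Q\,\mathbf 1\{\lambda(\ell,u)=f(u)\}-1\big).$$

**Lemma 8.** *For all offsets and all $f$, the operator norm satisfies $\|\Xi_f\|\le2(Q-1)\sqrt M$.*

*Proof.* For a nontrivial character $\psi:\Lambda\to\{\pm1\}$, let $\Psi_\psi[\ell,u]=\mathbf 1\{u\in\ell\}\psi(\lambda(\ell,u))$. Orthogonality of characters gives
$$\Xi_f=\sum_{\psi\ne1}\Psi_\psi\operatorname{Diag}(\psi\circ f).$$
It therefore suffices to prove $\|\Psi_\psi h\|^2\le4M\|h\|^2$ for all $h$.

The rows of vertical lines have disjoint supports and $M$ entries $\pm1$ each. They contribute at most $M\|h\|^2$, and so do the rows of slope $0$.

Let $\chi(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. Since $\psi\circ\pi$ is a nontrivial additive character, it equals $x\mapsto\chi(\mu x)$ for some $\mu\ne0$. For $a\neq0$, the entry of $\Psi_\psi h$ at $\ell_{a,b}$ is, up to sign,
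$$F(a,b)=\sum_{x\in\mathbb F}\chi(\mu ax^2)\,h(x,ax+b).$$
Define $F(0,b)$ by the same formula. Taking the unitary Fourier transform in the second variable gives
$$\widehat F(a,\omega)=\sum_x\chi\big(a(\mu x^2+\omega x)\big)\,\widehat h(x,\omega).$$
The map $x\mapsto\mu x^2+\omega x$ takes each value at most twice. Hence
$$\sum_a\widehat F(a,\omega)^2=M\sum_{w\in\mathbb F}\Big(\sum_{x:\,\mu x^2+\omega x=w}\widehat h(x,\omega)\Big)^2\le2M\sum_x\widehat h(x,\omega)^2 .$$
Summing over $\omega$ shows that the remaining rows contribute at most $2M\|h\|^2$. ∎

A *generic configuration* is a tuple of points $(u^1,\dots,u^t;w^1,\dots,w^t)$ such that $u^i\ne w^j$ for all $i,j$, and the $t^2$ lines through $u^i$ and $w^j$ are distinct. It is *visible* if every $u^i$ sees every $w^j$.

**Lemma 9.** *Offsets for which no generic configuration is visible can be found in deterministic time $M^{O(t)}$.*

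*Proof.* Choose the offsets independently and uniformly. A generic configuration is visible with probability $(6/Q)^{t^2}$, because its $t^2$ conditions involve distinct offsets. There are at most $M^{4t}$ configurations, so the expected number of visible ones is at most
$$M^{4t}(6/Q)^{t^2}=(3/4)^{t^2}<1 .$$
With some offsets fixed, the conditional expectation is a sum of at most $M^{4t}$ explicit products. Fix the offsets one at a time without increasing it. The final value is a nonnegative integer below $1$. ∎

**Lemma 10.** *Let $X$ and $Y$ be disjoint sets of at least $s$ points each. Suppose that no generic configuration has all $u^i\in X$ and all $w^j\in Y$. Then some line contains at least $2|X|/s$ points of $X$ and at least $2|Y|/s$ points of $Y$.*

*Proof.* Put $\delta=t^{-4}$. Draw $u^1,\dots,u^t$ from $X$ and $w^1,\dots,w^t$ from $Y$, independently and uniformly. Two of the $t^2$ lines always coincide. There are fewer than $t^4/2$ pairs of lines, so some index pairs $(i,j)\ne(i',j')$ give the same line with probability at least $2\delta$. The statement is symmetric in $X$ and $Y$, so we may assume $i\ne i'$.

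Call a line *heavy* if it contains at least $\delta|X|$ points of $X$. The line through $u^{i'}$ and $w^{j'}$ is independent of $u^i$, and it contains $u^i$ with probability at least $2\delta$. It is therefore heavy with probability at least $\delta$. Since it passes through $w^{j'}$, the heavy lines cover at least $\delta|Y|$ points of $Y$.

There are fewer than $2/\delta$ heavy lines. Otherwise, as two lines share at most one point, $2/\delta$ of them would cover at least $2|X|-2/\delta^2>|X|$ points of $X$.

Hence some heavy line contains at least $\delta^2|Y|/2=2|Y|/s$ points of $Y$. It also contains at least $\delta|X|\ge2|X|/s$ points of $X$. ∎

### 8.2 Completing the proof

Use the offsets of Lemma 9.

**Part (a).** Let $f:\mathbb F^2\to\Lambda$, let $\ell$ be a uniform nonvertical line, and put $S_f=\{u\in\ell:\lambda(\ell,u)=f(u)\}$. Then
$$QM\sum_{u\in S_f}h_u-\sum_uh_u=\Big(M\sum_{u\in\ell}h_u-\sum_uh_u\Big)+M(\Xi_fh)_\ell .$$
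By (2), the first term on the right has root mean square at most $\sqrt M\|h\|$. Since $\ell$ is uniform on $M^2$ lines, the second has root mean square at most $\|\Xi_fh\|$. Lemma 8 gives
$$\mathbf E\Big(QM\sum_{u\in S_f}h_u-\sum_uh_u\Big)^2\le K\|h\|^2. \tag{6}$$

For a label $g$, let $p_g(u)=\Pr(u\in\ell,\ \lambda(\ell,u)=g)$. Apply (6) with $f\equiv g$ and $h_u=QMp_g(u)-1$. The expression in parentheses then has mean $\|h\|^2$, so Jensen's inequality gives $\|h\|^2\le K$. Thus at most $4K$ points have $QMp_g(u)<1/2$.

Let $P$ consist of the points with $QMp_g(u)\ge1/2$ for all six active labels. This set is computable in polynomial time. Since $K=256M^{1+8/t}$ and $t\ge16$, we have $|P|\ge M^2-24K\ge M^2/2$ for large $M$.

Now let $f$ and $h$ be given on $P$, with $f$ taking active values, and write $p_u=p_{f(u)}(u)$. Extend $f$ arbitrarily to the plane. Put $h'_u=h_u/(QMp_u)$ on $P$ and $h'_u=0$ elsewhere, so that $\|h'\|\le2\|h\|$. Then
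$$\sum_{u\in S_f\cap P}\frac{h_u}{p_u}=QM\sum_{u\in S_f}h'_u .$$
A variance is at most the mean square deviation from any constant. By (6), this sum has variance at most $K\|h'\|^2\le4K\|h\|^2$.

**Part (b).** Each line has $M/Q$ points with label $g$, so its inclusion probability is $1/(QM)$. With $f\equiv g$, the error in (1) equals
$$\Big(M\sum_{\ell\ni o}h_\ell-\sum_\ell h_\ell\Big)+M(\Xi_f^\top h)_o .$$
Apply (2) to the pencil and Lemma 8 to the second term. Since $o$ is uniform on $M^2$ points, the mean square is at most $K\|h\|^2$, exactly as in (6).

**Part (c).** The sets $X$ and $Y$ are disjoint because no point sees itself. By Lemma 9, they contain no generic configuration. Lemma 10 gives a line $\ell$ with at least $2s$ points of each set.

Suppose that $|X\setminus\ell|\ge s$. Apply Lemma 10 to $X\setminus\ell$ and $Y\cap\ell$. The resulting line contains two points of $Y\cap\ell$, so it equals $\ell$. But it also contains points of $X\setminus\ell$, a contradiction. Hence $|X\setminus\ell|<s$, and likewise $|Y\setminus\ell|<s$. ∎
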